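\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\ntr}{n_{\mathrm{tr}}}
\newcommand{\Dtr}{\mathcal{D}_{\mathrm{tr}}}
\newcommand{\Rmin}{R_{\min}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\dkl}{\mathrm{d}_{\mathrm{KL}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LCP}{\Lambda^{\mathrm{CP}}}
\newcommand{\GCP}{\Gamma^{\mathrm{CP}}_{\theta}}

\begin{document}

\title{A Short Proof of the Informativeness Bound\\ for Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conformal prediction (CP) guarantees coverage for any base predictor, but the sets it returns are useful only if they are small. Zecchin, Park, Simeone and Hellstr\"om bounded the expected size of these sets in terms of the generalization error of the base predictor. Their proof reduces the problem to a binomial tail and then quotes two results about that tail: its monotonicity in the success probability, and the Chernoff bound. This note proves the same bound, with the same constants, directly from the definitions. Each calibration point receives one of two weights, whose values are computed from the training data. The product of the weights has mean at most one, and it is large whenever a label with a high score is accepted. No tail bound is quoted and no parameter is optimized. The argument also covers scores with atoms or with a non-monotone density.
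\end{abstract}

\section{Introduction}

\emph{Context and motivation}: Inductive \emph{conformal prediction} (CP) uses held-out data to turn a trained model into a set predictor with a prescribed coverage probability \cite{vovk}. Coverage holds however poor the model is, so the quality of the model shows in the size of the sets. Zecchin, Park, Simeone and Hellstr\"om \cite[Theorem~1]{zecchin} quantified this effect. They bounded the expected set size using the scores of the training data and a bound on the generalization error. The purpose of this note is to give a simpler proof of their theorem.

\noindent\emph{Related work}: Dhillon, Deligiannidis and Rainforth \cite{dhillon} expressed the expected set size as an integral of binomial tails, and obtained interval estimates by inserting confidence bounds for the success probability. The proof in \cite{zecchin}, the only earlier proof of the theorem that we know of, builds on their formula. An extension to risk control under covariate shift \cite{wcrc} has a quadratic exponent in place of the Kullback--Leibler (KL) exponent considered here. Other recent studies treat specific regression methods \cite{yao} and the choice of the data split \cite{das}.

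Two known ideas are used below. The first is that the expected size of a random set is proportional to the probability that it contains a uniformly drawn point. This is classical for confidence sets \cite{pratt}; see \cite{tbr} for the related testing view of efficiency in CP. The second is the likelihood ratio proof of the Chernoff--Hoeffding bound \cite{chernoff,hoeffding}, found in \cite{chen} and \cite[Sec.~3.4]{mulzer}. We use it in the one-sided form familiar from testing by betting \cite{betting}, where the mean of the ratio need only be at most one. We claim neither idea as new.

\noindent\emph{Main contributions and organization}: We build the likelihood ratio from the \emph{training} estimate of the score distribution instead of the true distribution. A single expectation then accounts for both the generalization error and the randomness of calibration. This replaces the binomial reduction and the two results quoted in \cite{zecchin} by one chain of inequalities, displayed in \eqref{eq:chain}. The complete proof is in Appendix~B and relies on no other result.

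Section~II fixes the setting, Section~III states the theorem and compares the proofs, Section~IV treats two examples, and Section~V concludes. Appendices~A and~C comment on the statement and are not needed for its proof.

\section{Problem Definition}

The setting is that of \cite{zecchin}. Data points $Z=(X,Y)\in\mathcal{X}\times\Y$ are i.i.d.\ with an unknown law $P_Z$. Sets of labels are measured by a reference measure $|\cdot|$, such as counting or Lebesgue measure, with $0<|\Y|<\infty$. All maps are assumed measurable.

\subsection{Model Training}

From a training set $\Dtr=\{(x_j,y_j)\}_{j=1}^{\ntr}$, a learning algorithm produces a distribution $Q=Q(\theta|\Dtr)$ over predictors $f_\theta:\mathcal{X}\to\hat{\Y}$. Each prediction uses a fresh draw of $\theta$. Probabilities and expectations are conditional on $\Dtr$ unless we say otherwise, and the dependence on $Q$ and $\Dtr$ is omitted from the notation.

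\subsection{Set Predictors via Conformal Prediction}

Let $R:\hat{\Y}\times\Y\to[0,\Rmax]$ be the \emph{non-conformity (NC) scoring function}. Given $\Dtr$, the calibration pairs $(\theta_i,Z_i)$, $i=1,\dots,n$, and the test pair $(\theta,Z)$ are i.i.d.\ with law $Q\otimes P_Z$. The calibration scores are $R_i=R(f_{\theta_i}(X_i),Y_i)$. For a target coverage $1-\alpha\in(0,1)$, put
\begin{equation}
k=\lceil (n+1)(1-\alpha)\rceil-1,\qquad a=k/n.
\end{equation}
Our $n$ and $k$ are the $n_{\mathrm{cal}}$ and $n_\alpha$ of \cite{zecchin}. The threshold $T$ is the $(k+1)$-th smallest of $R_1,\dots,R_n,+\infty$. Equivalently,
\begin{equation}
T\geq r\iff \#\{i:R_i<r\}\leq k.
\label{eq:threshold}
\end{equation}
The CP set and its \emph{inefficiency} are
\begin{align}
\GCP(X)&=\{y\in\Y:R(f_\theta(X),y)\leq T\},\\
\LCP&=\E\big[|\GCP(X)|\big].
\end{align}

\subsection{Size of an NC Score}

Let $U$ be uniform on $\Y$ and independent of everything else, and let
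\begin{equation}
S=R(f_\theta(X),U)
\end{equation}
be its score. The density of $S$, when it exists, is the \emph{size} $\gamma(r)$ of the score level $r$. If $R(f_\theta(X),y)$ has density $p_{y,\theta}$ for fixed $y$ and $\theta$, this is the quantity
\begin{equation}
\gamma(r)=\frac{1}{|\Y|}\int_{\Y}\E_{\theta\sim Q}[p_{y,\theta}(r)]\,\mathrm{d}y
\label{eq:gamma}
\end{equation}
of \cite{zecchin}. Here $X$ has its marginal law, as in \cite{dhillon} and in the proof in \cite{zecchin}; see Appendix~A.

\begin{assumption}\label{ass:mono}
For every $\Dtr$, the score $S$ has a density $\gamma$ that is non-decreasing on $[0,\Rmax]$.
\end{assumption}

\section{Inefficiency and Generalization}

\subsection{Main Result}

The population and training distribution functions of the score are
\begin{align}
F(r)&=\Pr[R(f_\theta(X),Y)<r],\\
\hat F(r)&=\frac{1}{\ntr}\sum_{j=1}^{\ntr}\Pr_{\theta\sim Q}[R(f_\theta(x_j),y_j)<r].
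\end{align}

\begin{assumption}\label{ass:gen}
For each $\delta\in(0,1)$ there is a number $\beta=\beta(\delta,\ntr)>0$ such that, with probability at least $1-\delta$ over $\Dtr$,
\begin{equation}
\sup_{r\in[0,\Rmax]}|F(r)-\hat F(r)|\leq\frac{\beta}{\sqrt{\ntr}}.
\label{eq:gen}
\end{equation}
\end{assumption}

The further condition $\beta=O(\log\ntr)$ imposed in \cite{zecchin} will not be needed. Define
\begin{align}
q(r)&=\hat F(r)-\beta/\sqrt{\ntr},\\
\Rmin&=\inf\{r\in[0,\Rmax]:q(r)\geq a\},
\end{align}
with $\Rmin=\Rmax$ if the set is empty. The binary KL divergence is
\[
\dkl(a\|q)=a\log\frac{a}{q}+(1-a)\log\frac{1-a}{1-q}.
\]
As usual, a term with coefficient zero vanishes, and $0^0=1$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:gen}, with probability at least $1-\delta$ over $\Dtr$,
\begin{align}
\frac{\LCP}{|\Y|}\leq{}&\int_{(\Rmin,\Rmax]}e^{-n\,\dkl(a\|q(r))}\,P_S(\mathrm{d}r)\nonumber\\
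&+\Pr[S\leq\Rmin],
\label{eq:general}
\end{align}
where $P_S$ is the law of $S$. If Assumption~\ref{ass:mono} also holds, then on the same event
\begin{align}
\frac{\LCP}{|\Y|}\leq{}&\int_{\Rmin}^{\Rmax}e^{-n\,\dkl(a\|q(r))}\gamma(r)\,\mathrm{d}r\nonumber\\
&+\gamma(\Rmin)\Rmin.
\label{eq:main}
\end{align}
\end{theorem}

Inequality \eqref{eq:main} is Theorem~1 of \cite{zecchin}.

\subsection{Discussion}

Both proofs bound the probability $\Pr[T\geq r]$ that a label with score $r$ is accepted, and then average over $r$. In \cite{zecchin}, the bound on this probability takes three steps:
\begin{enumerate}
\item identify it as a binomial tail with success probability $F(r)$;
\item replace $F(r)$ by $q(r)$, using the stochastic ordering of binomial laws;
\item apply the Chernoff bound in its KL form.
\end{enumerate}
The results behind the last two steps are quoted without proof. The first is usually proved by coupling or differentiation, and the second by computing a moment generating function and optimizing its parameter. The second citation carries the main content, because \eqref{eq:main} in turn implies the binomial Chernoff bound (Appendix~C).

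The proof in Appendix~B gives a calibration point the weight $a/q(r)$ if its score is below $r$, and the larger weight $(1-a)/(1-q(r))$ otherwise. If a fraction $q(r)$ of the population scored below $r$, the mean weight would be exactly one. Generalization says that the true fraction is at least $q(r)$, so the mean weight is at most one. The comparison of two binomial laws thus becomes a comparison of two values of an affine function. The KL exponent is the logarithm of the product of $k$ small weights and $n-k$ large ones, so nothing has to be optimized. Merely inserting the short proof of the Chernoff bound from \cite[Sec.~3.4]{mulzer} into \cite{zecchin} would still leave step~2 to be proved.

The argument uses only the side $F\geq q$ of \eqref{eq:gen}. Assumption~\ref{ass:mono} enters only in its last sentence.

\section{Examples}

The form \eqref{eq:general} needs neither a density nor monotonicity, which is useful in the two examples considered in \cite{zecchin}.

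\subsection{Multi-class Classification}

Let $\hat\Y=\Y$ be finite and $R(\hat y,y)=\mathds{1}\{\hat y\neq y\}$. Then $S=0$ with probability $1/|\Y|$, and $S=1$ otherwise. For $0<r\leq1$, the value $\hat F(r)$ is the expected training accuracy $\hat P_{\mathrm{tr}}$. If $\hat P_{\mathrm{tr}}-\beta/\sqrt{\ntr}\geq a$, then $\Rmin=0$ and \eqref{eq:general} reads
\begin{equation}
\frac{\LCP}{|\Y|}\leq\frac{1}{|\Y|}+\Big(1-\frac{1}{|\Y|}\Big)e^{-n\,\dkl(a\|\hat P_{\mathrm{tr}}-\beta/\sqrt{\ntr})}.
\end{equation}
This is the classification bound of \cite[Sec.~IV-A]{zecchin}. Its first term is the atom of $S$ at zero.

\subsection{$\ell_p$ Regression}

Let $\hat\Y=\Y$ be an interval of length $L$, and let $R(\hat y,y)=|\hat y-y|^p$ with $p\geq1$. Given the prediction, $|f_\theta(X)-U|$ has density at most $2/L$. Hence $S$ has density at most $g(r)=2r^{1/p-1}/(pL)$, and \eqref{eq:general} gives
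\begin{equation}
\frac{\LCP}{L}\leq\int_{\Rmin}^{\Rmax}\!e^{-n\,\dkl(a\|q(r))}g(r)\,\mathrm{d}r+\frac{2\Rmin^{1/p}}{L}.
\end{equation}
For $p=1$ this is the bound of \cite[Sec.~IV-B]{zecchin}. For $p>1$ the function $g$ is decreasing, so its integral over $[0,\Rmin]$ cannot be bounded by $g(\Rmin)\Rmin$. This is why our last term is $p$ times the one displayed there.

\section{Conclusion}

The bound of \cite{zecchin} on the expected size of CP sets follows from the mean of one product of weights. Choosing the weights from the training data removes the separate treatment of generalization and calibration, and leaves the exponent and the confidence level unchanged.

\appendix

\subsection{On Assumption~\ref{ass:mono}}

A sentence in \cite[Sec.~II-C]{zecchin} associates the density $p_{y,\theta}$ in \eqref{eq:gamma} with the conditional law of $X$ given $Y=y$. The proof and the classification example in that paper use the marginal law of $X$. The marginal law must be the intended one, since \eqref{eq:main} is false under the conditional reading.

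To see this, let $Y$ be uniform on $\{0,1\}$, let $V$ be independent and uniform on $[0,1]$, and put $X=(Y,V)$. Use the fixed predictor $f(x)=x$ and the score $R((y',t),y)=t\,\mathds{1}\{y=y'\}$. The wrong label has score zero and is always accepted, so $\LCP/|\Y|\geq1/2$. The conditional reading gives $\gamma\equiv1$, and we have $F(r)=r$. Assumption~\ref{ass:gen} holds with $\beta=\sqrt{\log(2/\delta)/2}$, because an empirical distribution function of $\ntr$ i.i.d.\ samples satisfies $\Pr[\sup|F-\hat F|>t]\leq2e^{-2\ntr t^2}$ \cite{massart}.

Take $n=2$ and $\alpha=2/3$, so that $a=0$, and write $\varepsilon=\beta/\sqrt{\ntr}$. Let $\ntr$ be large enough that $\varepsilon<1/12$. On the event \eqref{eq:gen} we have $q(r)\geq r-2\varepsilon$ and $\Rmin\leq2\varepsilon$. The right side of \eqref{eq:main} would then be
\[
\Rmin+\int_{\Rmin}^{1}(1-q(r))^2\,\mathrm{d}r\leq2\varepsilon+\frac13<\frac12.
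\]
The bound would therefore fail with probability at least $1-\delta$, which exceeds $\delta$ when $\delta<1/2$.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a training set that satisfies \eqref{eq:gen}. Let $\Rmin<r\leq\Rmax$ and write $q=q(r)$. We have $a\leq q$ because $\hat F$ is non-decreasing, $q\leq F(r)$ by \eqref{eq:gen}, and $q<1$ because $\beta>0$. We claim that
\begin{equation}
\Pr[T\geq r]\leq e^{-n\,\dkl(a\|q)}.
\label{eq:tail}
\end{equation}
This is trivial if $q=a$. If $q>a$, put
\[
u=\frac{a}{q}<1<v=\frac{1-a}{1-q},
\]
and let $W_i=u$ if $R_i<r$ and $W_i=v$ otherwise. When $T\geq r$, at most $k$ of these weights equal $u$, by \eqref{eq:threshold}, so their product is at least $u^kv^{n-k}=e^{n\,\dkl(a\|q)}$. The weights are non-negative and i.i.d., and therefore
\begin{align}
e^{n\,\dkl(a\|q)}\Pr[T\geq r]&\leq\E[W_1\cdots W_n]\nonumber\\
&=\big(uF(r)+v(1-F(r))\big)^n\nonumber\\
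&\leq\big(uq+v(1-q)\big)^n=1,
\label{eq:chain}
\end{align}
where the second inequality uses $u<v$ and $F(r)\geq q$. This proves \eqref{eq:tail}.

Since $U$ is uniform and independent of the CP set,
\[
\LCP/|\Y|=\Pr[U\in\GCP(X)]=\Pr[T\geq S].
\]
Condition on $S$, which is independent of $T$, and apply \eqref{eq:tail} when $S>\Rmin$. This gives \eqref{eq:general}. Under Assumption~\ref{ass:mono}, we have $P_S(\mathrm{d}r)=\gamma(r)\,\mathrm{d}r$ and $\int_0^{\Rmin}\gamma(r)\,\mathrm{d}r\leq\gamma(\Rmin)\Rmin$, which gives \eqref{eq:main}.\hfill$\square$

\subsection{Recovering the Chernoff Bound}

The following observation shows that any self-contained proof of \eqref{eq:main} also proves the tail bound quoted in \cite{zecchin}.

\begin{proposition}
The validity of \eqref{eq:main} under Assumptions~\ref{ass:mono} and~\ref{ass:gen} implies that
\[
\Pr[\mathrm{Bin}(n,p)\leq k]\leq e^{-n\,\dkl(k/n\|p)}
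\]
for all integers $0\leq k<n$ and all $p\in(k/n,1)$.
\end{proposition}

\begin{proof}
Take $\Y=[0,1]$, the constant predictor $0$, and the absolute error as score, so that $\gamma\equiv1$. Let $Y=0$ with probability $p$ and $Y=1$ otherwise, and choose $1-\alpha=(k+1)/(n+1)$. The CP set is $[0,T]$ with $T\in\{0,1\}$, so $\LCP=\Pr[\mathrm{Bin}(n,p)\leq k]$.

On $(0,1]$ we have $F=p$, while $\hat F$ is the fraction of zero training labels. By Chebyshev's inequality, Assumption~\ref{ass:gen} holds with $\beta=1/(2\sqrt\delta)$. Take $\delta=1/4$. For every $\ntr$, some training set then satisfies both \eqref{eq:gen} and \eqref{eq:main}. For this set, $q(r)$ equals a constant $q\in[p-2/\sqrt{\ntr},p]$ on $(0,1]$. If $\ntr$ is large, then $\Rmin=0$ and \eqref{eq:main} reads $\LCP\leq e^{-n\,\dkl(k/n\|q)}$. Let $\ntr\to\infty$.
\end{proof}

\end{document}
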